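# How fast does an evolutionary algorithm converge when it always trusts its linear surrogate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) surrogate-assisted evolutionary algorithm of Chen, Xie and Zou screens candidates with the linear interpolant of its last $n+1$ accepted points. A candidate rejected by this model is evaluated only with probability $p$. This paper determines the long-run effect of small $p$ on positive definite quadratics in a fixed dimension $n\ge2$. The mutation is scaled by the distance to the optimum and has a continuous positive density. For $p=0$, linear convergence is lost: almost surely, the error after $t$ evaluations is $\exp(-t^{\gamma_n+o(1)})$, where $0<\gamma_n<(n-1)/(n+1)$. For $p>0$, convergence is linear, with rate $p^{1-\gamma_n+o(1)}$ as $p\to0$. The exponent $\gamma_n$ is characterized by a spectral equation and depends only on the dimension.

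**Keywords:** Surrogate-assisted evolutionary algorithm; First-order polynomial model; Convergence rate; Evolution control; Trapping

## 1. Introduction

Surrogate-assisted evolutionary algorithms (SAEAs) save evaluations by discarding candidates that a model predicts to be poor. Chen, Xie and Zou [3] analyzed a (1+1)SAEA with a first-order polynomial model, whose negative verdict is overruled with probability $p$. For one step in one dimension, they found that the model helps or hinders according to the position of the archive, and that both effects are strongest at $p=0$. Over a whole run, however, the model selects the points from which its successors are built. How fast does this closed loop converge?

Without a surrogate, the (1+1)EA converges linearly on the sphere with a distance-proportional step size [7], and also with the one-fifth rule [2]. The latter result extends to smooth strongly convex functions [11]. For surrogates, Kayhani and Arnold [8] and Yang and Arnold [14] calculated speed-ups with the model error represented as noise. Akimoto [1] proved expected improvement for information-geometric algorithms when the surrogate is assumed to correlate well with the objective. These analyses prescribe the quality of the model. In trust-region optimization, uncontrolled interpolation sets can work well numerically [5], although geometry control cannot be dropped entirely if convergence is to be guaranteed [12]. We know of no earlier determination of the long-run speed of the algorithm of [3].

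This paper answers the question for positive definite quadratics, $n\ge2$ and distance-proportional mutations, with no assumption on the accuracy of the model. At $p=0$ the error is $\exp(-t^{\gamma_n+o(1)})$ (Theorem 1). For small $p>0$ the linear rate is $p^{1-\gamma_n+o(1)}$ (Theorem 2).

The cause is a trap. If the descent direction of the model is at a small angle $\theta$ from the true ascent direction, the next success costs about $\theta^{-(n+1)}$ evaluations. A uniformly random direction is this bad with probability about $\theta^{n-1}$, which suggests the exponent $(n-1)/(n+1)$. The true exponent is strictly smaller, because the points accepted in a trap can build a deeper trap. This resembles the slowdown of random walks in random environments found by Kesten, Kozlov and Spitzer [9], whose exponent also solves a moment equation.

Section 2 describes the algorithm, Section 3 contains the analysis, and Section 4 concludes.

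## 2. The (1+1)SAEA and its archive

### 2.1. The algorithm

Fix $n\ge2$ and put $m=n+1$. We minimize

$$f(x)=(x-x^*)^TH(x-x^*),\qquad x\in\mathbb R^n,\tag{1}$$

where $H$ is symmetric positive definite. The mutation is

$$x'=x+\sigma|x-x^*|Z.\tag{2}$$

Here $\sigma>0$ is fixed, and $Z$ is drawn afresh from a continuous, strictly positive density, such as a Gaussian. This is the scale-invariant step size of [7]. As in the pseudocode of [3], only a success changes the archive.

**Algorithm 1.** The (1+1)SAEA.

1. Start with an archive $A$ of $n+1$ points, and let $x$ be its best member.
2. Let $f_A$ be the affine interpolant of $f$ on $A$, and generate $x'$ by (2).
3. If $f_A(x')<f(x)$, evaluate $f(x')$. Otherwise evaluate it with probability $p$.
4. If $x'$ was evaluated and $f(x')<f(x)$, set $x=x'$ and substitute it for the worst member of $A$. Return to step 2.

The choice $p=1$ gives the (1+1)EA.

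**Definition 1.** Let $x^{(t)}$ be the individual after $t$ exact evaluations. When the limit exists, the *long-run convergence rate* is $R(p)=-\lim_{t\to\infty}t^{-1}\log|x^{(t)}-x^*|$.

### 2.2. Geometry of the first-order polynomial model

Interpolation commutes with affine changes of variables, so from now on $f(x)=|x|^2$. The candidate then has density $|x|^{-n}\varphi(x/|x|,y/|x|)$ at $y$, where $\varphi$ is continuous and positive. Positive constants $c,C$ may depend on $n$, $\varphi$ and fixed auxiliary parameters, but not on $p$ or the archive. We write $\asymp$ for equality up to such constants. A *similarity* is a positive multiple of an orthogonal map.

After $k$ successes the archive is $A_k=(X_{k-n},\dots,X_k)$, ordered by decreasing norm, and $x=X_k$. Write $f_A(y)=2b\cdot y+\text{const}$. The vector $b$ solves

$$2b\cdot(X_j-X_{j-1})=|X_j|^2-|X_{j-1}|^2<0,\qquad k-n<j\le k.\tag{3}$$

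Let $u=-b/|b|$, let $\theta(A)\in[0,\pi]$ be the angle between $u$ and $x$, and put $\theta_k=\theta(A_k)$.

A *state* is an affinely independent archive with strictly decreasing positive norms and $\theta>0$. States form an open set. The initial archive may be any state, and later archives are almost surely states, by Lemma 1 below.

The improving candidates form the ball $B=\{|y|<|x|\}$. Those also approved by the model form the cap $K=B\cap\{u\cdot y>u\cdot x\}$, and

$$\operatorname{vol}K\asymp|x|^n\int_0^\theta\sin^n\psi\,d\psi\asymp|x|^n\theta^m.\tag{4}$$

The law of the next accepted point is the mutation law weighted by $(1-p)1_K+p1_B$. It is therefore a mixture of a *filtered step*, conditioned on $K$, and a *free step*, conditioned on $B$. Their densities are comparable to the uniform densities on $K$ and $B$. The probability of a free step lies between $p$ and $Cp\theta^{-m}$.

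Each generation performs an evaluation with probability at least $c$. Hence, given the chain $(A_k)$, the numbers $W_k$ of evaluations spent at $A_k$ are independent and geometric, with parameters

$$q(A_k)\asymp p+\theta_k^m.\tag{5}$$

Unless $p$ is mentioned, probabilities refer to $p=0$, where all steps are filtered.

## 3. Long-run comparison between the (1+1)SAEA and the (1+1)EA

### 3.1. Estimates that hold for every archive

**Lemma 1.** *From any state, a filtered step satisfies $\mathbf P(\theta_1<\varepsilon)\le C(\varepsilon/\theta_0)^{n-1}$, and a free step satisfies $\mathbf P(\theta_1<\varepsilon)\le C\varepsilon^{n-1}$.*

**Proof.** Take $|x|=1$ and $\varepsilon\le1$. The affine functions interpolating $f$ at the $n$ retained points form a family $2b_\tau\cdot y+l_\tau$, with $b_\tau$ and $l_\tau$ affine in $\tau\in\mathbb R$. By (3), $b_\tau\ne0$. Thus $u_\tau=-b_\tau/|b_\tau|$ moves monotonically along half of a great circle.

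Suppose that the new point $y$ has norm $r$, produces the model $\tau$, and has $\theta_1<\varepsilon$. Then
$$r^2+2|b_\tau|r\cos\theta_1=l_\tau>0.$$
Let $\rho_\tau$ be the positive root of $\rho^2+2|b_\tau|\rho=l_\tau$. Comparing the two equations gives $r\cos\theta_1\le\rho_\tau\le r$. So $r$ is within $\varepsilon^2$ of $\rho_\tau$, and the direction of $y$ is within $\varepsilon$ of $u_\tau$.

For $\rho>0$, the set $\{\tau:\rho_\tau\ge\rho\}=\{\tau:l_\tau-2|b_\tau|\rho\ge\rho^2\}$ is an interval, by concavity. The curve $(\rho_\tau,u_\tau)$ therefore consists of at most two pieces, each monotone in both coordinates.

Suppose $\varepsilon\le\theta_0\le1$ and $y\in K$. Then $\rho_\tau\in[1-2\theta_0^2,1]$, and $u_\tau$ is within $2\theta_0$ of $u$. Divide this rectangle into cells of size $\varepsilon^2\times\varepsilon$. By monotonicity the curve meets at most $C\theta_0^2/\varepsilon^2$ cells. Each cell accounts for a set of points $y$ of volume at most $C\varepsilon^{n+1}$. The total volume is at most $C\theta_0^2\varepsilon^{n-1}$, and (4) gives the claim. For $\varepsilon>\theta_0$ the first bound is trivial.

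The same count over the whole ball gives volume at most $C\varepsilon^{n-1}$. This covers $\theta_0>1$ and free steps. □

Integrating and iterating, we obtain

$$g_k(A):=\mathbf E_A(\theta_0/\theta_k)^s\le C_s^k,\qquad 0<s<n-1.\tag{6}$$

**Lemma 2.** *There is $\delta_0>0$ such that $\mathbf P_A(\max_{0\le j\le n}\theta_j\ge1)\ge\delta_0$ for every state $A$.*

**Proof.** Consider a step from a state with $\theta<1$. After a similarity, $x=e_1$ and $u=e_1\cos\theta+e_2\sin\theta$. For $0<\eta\le1/128$, consider the increments
$$d=\eta\theta(-\alpha\theta e_1+\zeta),\qquad \tfrac14\le\alpha\le\tfrac12,\quad\zeta\perp e_1,\quad|\zeta-2e_2|\le1.$$
They satisfy $u\cdot d>0$, $|d|\le4\eta\theta$ and $(x+d)\cdot d\le-\eta\theta^2/8$. Hence $x+d\in K$. The new direction $u'$ has $u'\cdot d>0$ by (3), so the new angle is at least $\theta/32$. By (4), any half of this set of increments, by volume, has probability at least $c\eta^n$.

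For a unit vector $\nu$, the quantity $\nu\cdot d/(\eta\theta)$ is a linear form in $(\alpha,\zeta)$. Its norm is at least $\theta$, and equals $1$ if $\nu\perp x$. So on half of the set, $|\nu\cdot d|/|d|$ is at least $c_0\theta$, or at least $c_0$ if $\nu\perp x$. Here $c_0$ depends only on $n$.

Apply this to successive increments $d_1,\dots,d_n$, stopping if an angle reaches $1$. Choose $\nu$ orthogonal to the preceding increments. In the first $n-1$ steps, also choose it orthogonal to the current point. With probability at least $(c\eta^n)^n$, either we stop or
$$\Big|\det\Big(\frac{d_1}{|d_1|},\dots,\frac{d_n}{|d_n|}\Big)\Big|\ge c_0^n\theta_{n-1},\qquad D:=\sum_j|d_j|\le C\eta\theta_{n-1}|X_0|,$$
with $C$ independent of $\eta$.

By (3), the final model satisfies $|(b-X_n)\cdot d_j|\le D|d_j|$ for every $j$. Cramer's rule gives $|b-X_n|\le C\eta|X_0|$. For a small fixed $\eta$ this forces $b\cdot X_n>0$, so $\theta_n>\pi/2$. □

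**Lemma 3.** *Let $\mathcal G$ be a nonempty open set of states, invariant under similarities. The probability of visiting $\mathcal G$ within $5n+1$ steps is bounded away from zero, uniformly in the initial state.*

**Proof.** By Lemma 2 we reach $\theta\ge1$ within $n$ steps with probability at least $\delta_0$. Rescale so that $|x|=1$ at that time. By (4) and (6), with probability at least $1/2$ the next $m$ norms and angles exceed a fixed positive constant. On this event the $m$ new points have a bounded joint density on a bounded set. So with probability at least $1/4$ they lie in a fixed compact set of states.

By Fatou's lemma, $A\mapsto\mathbf P_A(A_{3n}\in\mathcal G)$ is lower semicontinuous. It remains to show that it is positive. Since acceptance is an open condition, one accepted path suffices.

Fix $A$, with best point $x$. Use increments $\eta v_1,\dots,\eta v_{2n}$ followed by $Y_1-Y_0,\dots,Y_n-Y_{n-1}$, and let $\eta\to0$. Equation (3) for an increment $\eta v$ tends to $b\cdot v=x\cdot v$. If every $n$ consecutive directions are independent, including those already in $A$, then the models converge. It then suffices to check acceptance strictly in the limit.

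1. For $j\le n$, choose a generic $v_j$ with $x\cdot v_j<0$ and $b\cdot v_j<0$, where $b$ is the current limiting model. This open set of choices is nonempty: for $j=1$ because $\theta>0$, and for $j>1$ because it contains $v_{j-1}$. After these steps $b=x$.
2. Choose a generic $(Y_0,\dots,Y_n)\in\mathcal G$ with $Y_0=x$, and put $v_{n+j}=Y_j-x$. These steps are accepted, since $b$ remains $x$ and $x\cdot v_{n+j}<0$.
3. Before the increment $Y_j-Y_{j-1}$, the last $n$ directions span the same space as $v_{n+1},\dots,v_{2n}$. The model satisfies $b\cdot v_{n+j}=x\cdot v_{n+j}$ and $2b\cdot(Y_{j-1}-x)=|Y_{j-1}|^2-|x|^2$. Therefore
$$2b\cdot(Y_j-Y_{j-1})=|Y_j|^2-|Y_{j-1}|^2-|Y_j-x|^2<0.$$

For small $\eta$ the path is accepted and ends in $\mathcal G$. □

**Lemma 4.** *For every $p\in[0,1]$, almost surely $ck\le-\log|X_k|\le Ck$ for all large $k$.*

**Proof.** For $\rho\le1/2$, every step has $\mathbf P(|X_1|<\rho|X_0|)\le C\rho^n$. Indeed, the event is impossible for a filtered step with $\theta\le1$, and otherwise the normalized density is bounded. So the decrements of $\log|X_k|$ have bounded conditional second moments.

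A free step, or a filtered step from $\theta\ge1$, multiplies the norm by at most $0.9$ with probability at least $c$. By Lemma 2, each block of $m$ steps contains such a step with conditional probability at least $\delta_0$. The martingale strong law gives both bounds. □

### 3.2. The limiting trap and its exponent

A thin cap has width of order $\theta$ and depth of order $\theta^2$. We magnify it by the map
$$\Phi_\kappa(w,z)=(\kappa w,\,1+\kappa^2z),\qquad w\in\mathbb R^{n-1},\ z\in\mathbb R.$$
Then $f\circ\Phi_\kappa=1+\kappa^2(h+\kappa^2z^2)$, where $h=2z+|w|^2$.

**Definition 2.** A *trap* is an affinely independent tuple $\xi=((w_i,z_i))_{i=0}^n$ with strictly decreasing values $h_i$ of $h$, on which the affine interpolant of $h$ is $-2\alpha(z+v\cdot w)+\text{const}$, with $\alpha>0$ and $v\ne w_n$. Its *vertex* is $v$ and its *radius* is $\vartheta=|w_n-v|$. The *trap chain* drops the first point and appends a uniform point of the region where both $h$ and its interpolant are below $h_n$, namely

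$$|w-v|^2-\vartheta^2<h-h_n<0.\tag{7}$$

The chain dies when the new tuple is not a trap.

This chain depends only on $n$. In the coordinates $(w,h)$, it commutes with translations and with the scalings $(w,h)\mapsto(\rho w,\rho^2h)$. We call their compositions *symmetries*. On bounded Borel functions of traps that are invariant under symmetries, with the supremum norm, define
$$T_s\psi(\xi)=\mathbf E_\xi\big[(\vartheta_0/\vartheta_1)^s\psi(\xi_1);\ \text{alive}\big].$$
Put $G_k=T_s^k1$, extended by zero to tuples that are not traps.

Traps can be constructed as follows. Let $\mathcal Q$ be the $m$-dimensional space of polynomials $a|w|^2+a'\cdot w+a''$. Suppose that interpolation from $\mathcal Q$ at $w_0,\dots,w_n$ is unique, and that decreasing heights $h_i$ lie on a graph $h=a|w-v|^2+\text{const}$, with $0<a<1$ and $v\ne w_n$. Then the tuple is a trap with vertex $v$. Indeed, affine functions of $(w,z)$ restrict on this graph bijectively to $\mathcal Q$, and $\alpha=a/(1-a)$ gives the interpolant.

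**Lemma 5.** *Let $0<s<n-1$.*

*(a) Suppose that tuples $\xi^i$ tend to a trap $\xi$, that $\kappa_i\to0$, and that $A^i$ is similar to $\Phi_{\kappa_i}\xi^i$. Then $g_k(A^i)\to G_k(\xi)$. Moreover, $G_k\le C_s^k$, and the trap chain survives $n$ steps with probability at most $1-\delta_0$.*

*(b) There are positive measures $\mu_A$ on traps, of mass at most $C_s^m$, such that for each fixed $j$, uniformly as $\theta(A)\to0$,*
$$g_{m+j}(A)=\int G_j\,d\mu_A+o(1).$$

*(c) The operator $T_s^{2m}$ is compact.*

**Proof.** (a) Near an affinely independent tuple, the interpolant of $h+\kappa^2z^2$ depends continuously on the tuple and on $\kappa$. If it equals $2(b'\cdot w+b''z)+\text{const}$, the model in the original coordinates has $b=(\kappa b',b'')$. Consequently, as $\kappa\to0$,

$$\theta/\kappa\to\vartheta\ \text{ at a trap},\qquad\theta\to\pi\ \text{ if the limiting }b''\text{ is positive}.\tag{8}$$

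After a step of the trap chain, one of these alternatives holds almost surely. To see this, consider the one-parameter family of interpolants through the retained points. At most one member has $b''=0$, and each member with $b''<0$ admits only one new point of radius zero. The exceptional points thus lie on a hyperplane, a quadric and a curve.

In magnified coordinates the caps are uniformly bounded and converge to (7). The mutation density is asymptotically constant on them, so the law of the new point converges in total variation. By induction, the chains can be coupled so that, with probability tending to one, their new points agree up to step $k$ or death.

Now apply (8). Uniform integrability follows from (6) with a larger exponent. Paths with $\theta_j\ge1$ for some $j\le k$ contribute only $O(\theta_0^s)$, again by (6). This proves the convergence. The other two claims follow from (6) and Lemma 2.

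(b) Let $E_M$ be the event that $\theta_j/\theta_0\in[1/M,M]$ for all $j\le m$. Then

$$\sup_A\mathbf E_A\big[(\theta_0/\theta_m)^s;E_M^c\big]\to0\qquad(M\to\infty).\tag{9}$$

Indeed, a ratio above $M$ contributes $O(M^{-s})$ by the Markov property and (6). A ratio below $1/M$ has probability $O(M^{-s})$, and uniform integrability applies.

Put $\kappa=\theta(A)$, and apply a similarity taking $x$ to $\Phi_\kappa(0)$. Let $\mu_A$ be the law of $\Phi_\kappa^{-1}A_m$, weighted by $(\theta_0/\theta_m)^s$ and restricted to traps.

Fix $M$ and let $\kappa$ be small. On $E_M$, each step turns the current point by at most $2M\kappa$ and reduces its norm by a fraction at most $M^2\kappa^2$. So the $m$ new magnified points lie in a bounded set. By (4), their joint density on $E_M$ is bounded, since $\Phi_\kappa$ has Jacobian $\kappa^m$. Both bounds are uniform in $A$.

Almost every tuple is affinely independent and has distinct heights, $b''\ne0$ and $b'\ne b''w_n$, because the exceptions satisfy a nontrivial algebraic equation. If such a tuple is a trap, (a) applies to it. If not, either its heights are out of order or $b''>0$, and it cannot occur on $E_M$ for small $\kappa$. Dominated convergence along any sequence with $\theta(A)\to0$, followed by (9), proves (b).

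(c) By (a), the argument for (9) also applies to the surviving paths of the trap chain. Use a symmetry to give each trap radius $1$ and last point $0$. Restricting $T_s^m$ to $E_M$ gives an operator
$$L_M\psi(\xi)=\int_D\ell(\xi,\xi')\psi(\xi')\,d\xi',$$
where the kernel $\ell$ and the set $D$ are bounded, and $L_M\to T_s^m$ in norm. The operator $L_M^2$ factors through a Hilbert–Schmidt operator on $L^2(D)$. Hence it is compact, and so is its norm limit $T_s^{2m}$. □

Let $\Lambda(s)=\lim_k k^{-1}\log\sup_\xi G_k(\xi)$ be the logarithm of the spectral radius of $T_s$.

**Lemma 6.** *On $(0,n-1)$, the function $\Lambda$ is finite and convex. It is negative near $0$ and tends to $+\infty$ as $s\uparrow n-1$.*

**Proof.** Convexity follows from Hölder's inequality, and $\Lambda<\infty$ from Lemma 5(a). For $s\le1/4$, that lemma and the Cauchy–Schwarz and Jensen inequalities give $G_n\le(1-\delta_0)^{1/2}C_{1/2}^{2ns}$. This is below $1$ for small $s$.

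For the remaining claims we construct traps that reproduce at every smaller scale. Fix generic $\omega_0,\dots,\omega_n\in\mathbb R^{n-1}$ with $|\omega_0|>\dots>|\omega_n|>0$.

1. *Stability of interpolation.* Let $1\le j\le m$ and let $\varepsilon$ be small. Suppose that $e=a|w|^2+a'\cdot w+a''$ vanishes at $\omega_i$ for $i\ge j$, and that $|e(\varepsilon\omega_i)|\le\eta\varepsilon^2$ for $i<j$. Then
$$|a|\le C\eta,\qquad|a'|\le C\eta\varepsilon,\qquad|a''|\le C\eta\varepsilon^2.\tag{10}$$
For $j=m$ this follows by scaling. For $j\le n$, replace $e(\varepsilon\omega_i)$ by $(e(\varepsilon\omega_i)-e(\varepsilon\omega_0))/\varepsilon$ for $0<i<j$. The interpolation functionals then converge to
$$e(0),\qquad\nabla e(0)\cdot(\omega_i-\omega_0)\ \ (0<i<j),\qquad e(\omega_i)\ \ (i\ge j).$$
The first $j$ are independent, and generic point evaluations complete them to a basis. So all coefficients are $O(\eta\varepsilon)$, and evaluation at $\varepsilon\omega_0$ bounds $a''$. This proves (10), and also uniqueness of interpolation. Both persist when the $\omega_i$ in the two groups are slightly perturbed.

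2. *Entering a smaller scale.* Fix a small $\delta>0$. Let $\mathcal O$ consist of the traps that, after a symmetry, satisfy $|w_i-\omega_i|<\delta$ and lie on the graph of $Q=a|w|^2$ with $|a-\frac12|<\delta^2$. Start from such a trap, and take $\varepsilon\le\delta^2$.

   Let $e\in\mathcal Q$ vanish at $w_1,\dots,w_n$, with $e(0)=1$. For $|\tau|<\delta^2$, the polynomial $Q_\tau=Q+\tau e$ has leading coefficient $\frac12+O(\delta^2)$ and vertex $v_\tau=O(\delta^2)$. Choose the first new point $(w,Q_\tau(w))$ with $|w-v_\tau-\varepsilon\omega_0|<\varepsilon\delta/2$. These points satisfy (7). The map $(w,\tau)\mapsto(w,Q_\tau(w))$ is injective on them, with Jacobian $e(w)\ge1/2$. So this choice has probability at least $c_\delta\varepsilon^{n-1}$.

3. *Rebuilding the trap.* Translate the lowest point of the graph of $Q_\tau$ to the origin. For $i=1,\dots,n$, choose the next point with
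$$|w-\varepsilon\omega_i|<\varepsilon\delta/2,\qquad h=Q_\tau(w)+\varepsilon^2\eta_i,$$
where $|\eta_i|<\delta^2$ for $i<n$, and $\eta_n=O(\delta^2)$ is specified below. By (10), every successive interpolant has leading coefficient $\frac12+O(\delta^2)$ and vertex $O(\delta^2\varepsilon)$. After division by $\varepsilon^2$, and up to errors $O(\delta)$, condition (7) reads
$$|\omega_i|^2-|\omega_{i-1}|^2<\tfrac12\big(|\omega_i|^2-|\omega_{i-1}|^2\big)<0.$$
This holds, so the points are admissible and the chain survives.

   The final leading coefficient is affine in $\eta_n$. Its slope is bounded above and away from zero in modulus, because $\omega_0,\dots,\omega_{n-1}$ are affinely independent. Choose $\eta_n$ in the interval, of length $\asymp\delta^2$, that puts this coefficient within $\delta^2$ of $\frac12$. Recentering and scaling by $1/\varepsilon$ show that the final trap lies in $\mathcal O$. Each of these $n$ choices has probability at least $c_\delta$.

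Thus, with probability at least $c\varepsilon^{n-1}$, the chain is back in $\mathcal O$ after $m$ steps with $\vartheta_m/\vartheta_0\in(\varepsilon/2,2\varepsilon)$. These events are disjoint for $\varepsilon=4^{-l}$, so
$$T_s^m1_{\mathcal O}\ge\Big(c\sum_{l\ge l_0}4^{-l(n-1-s)}\Big)1_{\mathcal O},$$
with $c$ and $l_0$ independent of $s$. The factor in parentheses is a lower bound for $e^{m\Lambda(s)}$. It is positive, and it diverges as $s\uparrow n-1$. □

**Definition 3.** Let $\beta_n\in(0,n-1)$ be the unique zero of $\Lambda$, and put $\gamma_n=\beta_n/(n+1)$.

### 3.3. The frequency of deep traps

**Lemma 7.** *(a) If $0<s<\beta_n$, then for all $p\in[0,1]$ and all initial states, $\mathbf E\,\theta_j^{-s}$ is finite and $\limsup_j\mathbf E\,\theta_j^{-s}\le C$.*

*(b) If $s_0>\beta_n$ and $p=0$, then for all sufficiently small $\varepsilon$ and every state $A$,*
$$\mathbf P_A\big(\theta_j<\varepsilon\text{ for some }j\le C\log(1/\varepsilon)\big)\ge\varepsilon^{s_0}.$$

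**Proof.** (a) Let $s\in(0,n-1)$ and $r>e^{\Lambda(s)}$, with $r\ne1$. By Lemma 5(b), there is $k$ such that $g_k(A)\le r^k$ whenever $\theta(A)$ is small enough. Using (6) for the other states gives

$$\mathbf E_A\theta_k^{-s}\le r^k\theta_0^{-s}+C.\tag{11}$$

By iteration and (6), for all $j$,

$$\mathbf E_A\theta_j^{-s}\le C(1+r^j\theta_0^{-s}).\tag{12}$$

Inequality (11) also holds for every $p$, with a larger constant. Paths without free steps contribute at most the expectation for $p=0$. By Lemma 1 and (6), paths whose last free step is step $i$ contribute at most $CC_s^{k-i}$. If $s<\beta_n$ we may take $r<1$, and iteration proves (a).

(b) We use a three-term growth argument in the spirit of Simon [13], followed by the exponential tilting behind the Gärtner–Ellis theorem [4].

Choose $s\in(\beta_n,\min\{s_0,n-1\})$ at which $\Lambda$ is differentiable. Then $\Lambda(s)>0$ and $a:=\Lambda'(s)>0$. Choose $\eta\in(0,a)$ with $s(a+\eta)/(a-\eta)<s_0$. Choose $\tau>0$ such that $s\pm\tau\in(\beta_n,n-1)$ and

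$$\Lambda(s\pm\tau)<\Lambda(s)\pm a\tau+\eta\tau/2.\tag{13}$$

By Lemma 5(c), the spectrum of $T=T_s$ can accumulate only at zero. So we can choose $r>1$ with
$$\Lambda(s)-\eta\tau/2<\log r<\Lambda(s),$$
and $0<r_-<r<r_+$ such that no spectral value has modulus in $[r_-,r_+]$.

Let $\Pi$ be the spectral projection for the moduli above $r$, and let $S$ be the inverse of $T$ on its range. Then $T^j=T^j(I-\Pi)+T^{j+k}S^k\Pi$. By positivity, the functional $\psi\mapsto T^j\psi(\xi)$ has norm $G_j(\xi)$. Hence
$$G_j\le C\big(r_-^j+r_+^{-k}G_{j+k}\big)\qquad\text{for all }j,k.$$
Fix a large $k$, put $j=k-m$, and integrate against $\mu_A$. Lemma 5(b) yields $g_k\le\frac14(r^k+r^{-k}g_{2k})$ whenever $\theta(A)$ is small enough. With (6), for all states,
$$\mathbf E_A\theta_k^{-s}\le\tfrac14\big(r^k\theta_0^{-s}+r^{-k}\mathbf E_A\theta_{2k}^{-s}\big)+C_0,\qquad C_0\ge1.$$
The numbers $N_i=r^{-ik}\mathbf E_A\theta_{ik}^{-s}$ therefore satisfy
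$$N_{i+2}\ge4N_{i+1}-N_i-4C_0.$$
If $N_1\ge N_0\ge2C_0$, they are nondecreasing by induction.

Since $\|T^k\|\ge e^{k\Lambda(s)}>r^k$, some trap $\xi$ has $G_k(\xi)>r^k$. Fix a small neighborhood $U$ of $\xi$ and a small $\kappa$. Let $\mathcal G$ consist of the states similar to members of $\Phi_\kappa U$. By Lemma 5(a) and (8), on $\mathcal G$ we have $N_1\ge N_0\ge2C_0$, and $\theta$ is bounded away from zero. Thus

$$\mathbf E_A\theta_j^{-s}\ge r^j\qquad\text{for }A\in\mathcal G\text{ and all multiples }j\text{ of }k.\tag{14}$$

Put $L=\log(1/\theta_j)$. By (13), and (12) at the exponents $s\pm\tau$, uniformly on $\mathcal G$,
$$\begin{aligned}\mathbf E_A\big[e^{sL};|L-aj|>\eta j\big]&\le e^{-\tau(a+\eta)j}\mathbf E_Ae^{(s+\tau)L}+e^{\tau(a-\eta)j}\mathbf E_Ae^{(s-\tau)L}\\&\le Ce^{j(\Lambda(s)-\eta\tau/2)}=o(r^j).\end{aligned}$$
For large $j$, the event $|L-aj|\le\eta j$ must then contribute at least $1$ to (14). It follows that
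$$\mathbf P_A\big(\theta_j\le e^{-(a-\eta)j}\big)\ge e^{-s(a+\eta)j}.$$
Take the least multiple $j$ of $k$ with $e^{-(a-\eta)j}<\varepsilon$. By Lemma 3, the probability in (b) is at least $c\varepsilon^{s(a+\eta)/(a-\eta)}$ from every state. This exceeds $\varepsilon^{s_0}$ for small $\varepsilon$. □

### 3.4. Convergence when the surrogate is always trusted

**Theorem 1.** *Let $n\ge2$, and apply Algorithm 1 with $p=0$ and mutation (2) to problem (1), starting from any state. Almost surely $x^{(t)}\to x^*$ and*
$$\lim_{t\to\infty}\frac{\log\big(-\log|x^{(t)}-x^*|\big)}{\log t}=\gamma_n,\qquad\text{where }\ 0<\gamma_n<\frac{n-1}{n+1}.$$
*In particular, $R(0)=0$. The exponent does not depend on $H$, $\sigma$ or the density of $Z$.*

**Proof.** Let $S_k=W_0+\dots+W_{k-1}$ be the number of evaluations needed for $k$ successes.

1. *Upper bound.* Let $0<s<\beta_n$, so that $s/m<1$. By (5), Jensen's inequality and Lemma 7(a), $\sup_j\mathbf EW_j^{s/m}<\infty$. Hence $\sum_{j\ge1}j^{-1-\eta}W_j^{s/m}$ is almost surely finite for each $\eta>0$. Therefore
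$$S_k^{s/m}\le\sum_{j<k}W_j^{s/m}=O(k^{1+\eta}).$$

2. *Lower bound.* Let $\beta_n<s_0<s$ and $\varepsilon=k^{-1/s}$. Divide the first $k$ steps into blocks of length $\lceil C\log k\rceil$. By Lemma 7(b) and (5), each block contains a waiting time of at least $c\varepsilon^{-m}$ with conditional probability at least $\varepsilon^{s_0}/2$. So
$$\mathbf P(S_k<ck^{m/s})\le\exp\big(-ck^{1-s_0/s}/\log k\big).$$
This is summable, and the Borel–Cantelli lemma applies.

Together these give $S_k=k^{1/\gamma_n+o(1)}$ almost surely. Thus $t$ evaluations produce $t^{\gamma_n+o(1)}$ successes, and Lemma 4 completes the proof. □

Theorem 1 shows that the algorithm never converges to a wrong point, and Lemma 4 shows that its successes still reduce the error geometrically. The loss comes entirely from the waiting times, during which the algorithm evaluates poor candidates and learns nothing from them.

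### 3.5. Convergence when the surrogate is occasionally overruled

**Theorem 2.** *In the setting of Theorem 1, take instead $p\in(0,1]$. Then $R(p)$ exists almost surely and is a positive constant independent of the initial state. For fixed $n$, $H$, $\sigma$ and law of $Z$,*
$$\frac{R(p)}{R(1)}=p^{\,1-\gamma_n+o(1)}\qquad(p\to0).$$

**Proof.** Normalize $|x|=1$. The next $m$ accepted points have joint density at least $cp^m$ on $\{1>|y_0|>\dots>|y_n|>\frac12\}$. So the $m$-step law of the chain $A_k/|X_k|$ dominates a fixed nonzero measure, from every state. Such a chain has a unique stationary law $\pi_p$, converges to it in total variation, and obeys the strong law from every initial state [10, Chapters 16–17].

Consequently $-k^{-1}\log|X_k|$ tends to a constant, which lies in $[c,C]$ by Lemma 4. By (5), the $W_k$ have bounded conditional second moments for fixed $p$. So $S_k/k\to w(p):=\int q^{-1}d\pi_p$. Thus $R(p)$ exists and $R(p)\asymp1/w(p)$.

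1. *Upper bound on $w(p)$.* For $0<s<\beta_n$, (5) gives $q^{-1}\le Cp^{s/m-1}\theta^{-s}$. By Lemma 7(a), $w(p)\le Cp^{s/m-1}$.

2. *Lower bound on $w(p)$.* Fix $s_0>\beta_n$ and $\eta\in(0,1)$. Put $\varepsilon=p^{(1-\eta)/m}$ and $J=\lceil C\log(1/\varepsilon)\rceil$. While $\theta\ge\varepsilon$, a free step has probability at most $Cp^\eta$. By Lemma 7(b), for small $p$ the chain reaches $\theta<\varepsilon$ within $J$ steps with probability at least
$$(1-Cp^\eta)^J\varepsilon^{s_0}\ge\varepsilon^{s_0}/2.$$
Stationarity gives $(J+1)\pi_p(\theta<\varepsilon)\ge\varepsilon^{s_0}/2$. On this set $q\le C\varepsilon^m$, so $w(p)\ge c\varepsilon^{s_0-m}/\log(1/\varepsilon)$.

Letting $s\uparrow\beta_n$, $s_0\downarrow\beta_n$ and $\eta\downarrow0$ gives $w(p)=p^{\gamma_n-1+o(1)}$. □

As $p\to0$, the (1+1)SAEA therefore becomes slower than the (1+1)EA by an unbounded factor. This is compatible with [3], where small $p$ is favorable provided that the harmful archive positions are excluded. Over a long run, those positions determine the speed.

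The one-dimensional setting of [3] is an elementary boundary case. Let $Z$ be symmetric, and let $\chi$ be the probability that a successful mutation crosses the optimum. After a crossing the model rejects every improvement, and otherwise it approves every improvement. A fraction $(1+p)/2$ of the candidates is evaluated, so
$$\frac{R(p)}{R(1)}=\frac{2}{(1+p)(1-\chi+\chi/p)}.$$
At $p=0$, the first crossing ends all progress. Both facts correspond to the value $\gamma_1=0$.

## 4. Conclusions and future work

On positive definite quadratics with $n\ge2$ and distance-proportional mutations, always trusting the first-order model turns linear convergence into stretched-exponential convergence. Every positive $p$ restores linear convergence. One exponent, depending only on the dimension, governs both regimes.

The results are asymptotic in fixed dimension. They do not say how long a run must be before the slowdown appears, and that time may be very large in high dimension or for small $\sigma$. The exponent $\gamma_n$ has been characterized and bounded, but not evaluated. Further questions concern success-based step-size rules, archives that retain unsuccessful points, and non-quadratic objectives. For the last of these, coupling with quadratic models as in [6] may be useful.
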